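# Best Responses to Occasionally Redrawn Mixtures of Finite Automata Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *mixed opponent model* is a probability distribution over finitely many deterministic automata. It has two standard readings: the opponent draws its automaton once, or it draws again at every stage. Under both, a finite-state best response exists, and it can be found in polynomial time when the number of automata is fixed. We study the readings in between, where the opponent draws again with probability $\rho$ before each stage. For a fixed discount factor, lookahead still yields an $\epsilon$-best response in time polynomial in $1/\epsilon$.

We show that little more can be guaranteed. For the Iterated Prisoner's Dilemma with the usual payoffs and any rational discount factor in $[2/3,1)$, there is a number $k$ such that the following holds for *every* rational $0<\rho<1$. Some mixture of $k$ automata has no computable best response, deterministic or randomized. No algorithm finds an optimal first move against every mixture of $k$ automata. Under the Exponential Time Hypothesis, none finds an $\epsilon$-best response against $k$ automata of $n$ states in time $n^{O(1)}(1/\epsilon)^{o(1)}$. The proofs turn the agent's Bayesian belief into the memory of a computation.

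**Key words:** Opponent modeling, Mixed strategies, Repeated games, Computability

## 1. Introduction

Suppose that an agent meets the same opponent repeatedly and holds several candidate descriptions of its behavior. Each action earns a payoff, and it may also expose some of the candidates as wrong. A rational plan must account for both effects.

Carmel and Markovitch (1999) represent such uncertainty by a distribution over deterministic finite automata, and they distinguish two interpretations of it. In the first, the opponent selects an automaton afresh at each stage. A best response is then obtained from a product automaton (Gilboa, 1988; Freund *et al.*, 1995). In the second, the opponent keeps one automaton, and the agent eliminates candidates as it plays. The problem is again polynomial when the number of candidates is fixed (Ben-Porath, 1990).

For the second interpretation, Carmel and Markovitch give a lookahead procedure that returns an $\epsilon$-best response. For a fixed discount factor, its running time is polynomial in $1/\epsilon$ and in the number and size of the automata. They leave open how far the framework extends to more powerful opponents.

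We examine a very modest extension. The opponent keeps its automaton for a while, and before each stage it selects again with probability $\rho$. The two interpretations are the cases $\rho=1$ and $\rho=0$. This switching rule is familiar from fixed-share prediction (Herbster and Warmuth, 1998). The opponent does not learn, and the agent is told the automata, their probabilities and $\rho$.

Lookahead carries over to every $\rho$. Exact optimization, however, survives only at the two ends. In the Iterated Prisoner's Dilemma with a rational discount factor $\gamma\ge 2/3$, and with a suitable fixed number of automata, the best response problem is polynomial for $\rho\in\{0,1\}$ and unsolvable for every rational $\rho$ in between. For each such $\rho$, there is even a single mixture against which every computable strategy is suboptimal.

Two earlier lines of work come closest. Knoblauch (1994), Nachbar and Zame (1996), and Dargaj and Simonsen (2020) construct computable strategies that have no computable best response. Their opponents use unbounded memory, while ours is finite. Madani *et al.* (2003) prove that planning in partially observable Markov decision processes is undecidable. There the actions move the hidden state through stochastic matrices designed by the reduction. Here the only hidden variable is the name of the active automaton. The agent cannot influence it, and a redraw forgets it completely.

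Section 2 sets up the model, and Section 3 collects the cases that can be solved. Section 4 constructs mixtures that simulate a register program. Section 5 derives the lower bounds, and Section 6 discusses related work and the remaining questions.

## 2. The Basic Framework

At each stage $t=0,1,\ldots$ of the *Iterated Prisoner's Dilemma* (IPD), both players choose $c$ or $d$ and then observe each other's choice. The agent's payoffs, with its own action written first, are
$$u(d,c)=5,\qquad u(c,c)=3,\qquad u(d,d)=1,\qquad u(c,d)=0 .$$

A *strategy* maps finite histories to actions. It is *regular* if it is implemented by a deterministic finite automaton (a Moore machine) that reads the other player's actions.

*Definition 1.* A *$\rho$-mixture* consists of automata $M_1,\ldots,M_k$, called the *set of support*, and a distribution $\pi$ over them. All the automata read the agent's actions. One of them is *active*, and its output is the opponent's action. The active automaton is drawn from $\pi$ at stage 0. Before each later stage, independently with probability $\rho$, it is drawn from $\pi$ again. The agent does not observe the draws.

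The numbers $\rho$, $\pi_l\ge0$ and the discount factor $0<\gamma<1$ are rational throughout. We write $q=1-\rho$, and $n$ for the largest number of states of an automaton in the support. The utility $U(s)$ of a strategy $s$ is the expectation of $\sum_t\gamma^tu_t$, where $u_t$ is the payoff at stage $t$.

*Definition 2.* A strategy $s$ is an *$\epsilon$-best response* if $U(s)\ge U(s')-\epsilon$ for all $s'$. It is a *best response* if this holds with $\epsilon=0$.

A best response exists, because $U$ is continuous on the compact space of strategies. It must continue optimally after every history that it reaches with positive probability. We require nothing of it after other histories.

The agent's belief $\beta$ about the active automaton is revised in two steps. The automata that mispredicted the last action are deleted and the belief is normalized. Then the possibility of a redraw is taken into account:
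$$\beta\leftarrow q\beta+\rho\pi . \tag{1}$$

Finally, a set of infinite binary sequences is *effectively closed* if it is the set of infinite paths through a decidable binary tree. We regard a strategy as such a sequence, with one bit for each history.

## 3. Responses That Can Be Found

Assume that the support consists of all-c and Tit-for-tat, and that a defection by the agent is answered by cooperation. When $\rho=0$, Tit-for-tat is refuted for good. When $\rho=1$, the refutation is forgotten at once.

In between, Equation 1 gives Tit-for-tat the belief $(1-q^j)\pi_{\rm TFT}$ after $j$ stages, provided that the two models agree meanwhile. The belief thus records *when* a model was refuted, and it can take infinitely many values.

The following proposition shows what remains possible. Part (a) restates the known results in our setting, and part (b) is the truncation argument of Carmel and Markovitch.

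**Proposition 1.**

(a) *For $\rho\in\{0,1\}$ there is a regular best response with at most $2^kn^k$ states. For fixed $k$, it can be found in polynomial time.*

(b) *For fixed $\gamma$ and any $\rho$, a regular $\epsilon$-best response can be found in time polynomial in $1/\epsilon$ and the size of the input.*

(c) *The best responses to any $\rho$-mixture form a nonempty effectively closed set.*

(d) *For $k=2$ and any $\rho$, there is a regular best response.*

*Proof.* (a) When $\rho=1$, the tuple of automaton states determines the continuation problem. When $\rho=0$, we add the set of unrefuted automata. Either way we obtain a finite discounted Markov decision process, which linear programming solves.

(b) The stages from $D$ onward contribute between 0 and $5\gamma^D/(1-\gamma)$. Take the least $D$ for which this bound is at most $\epsilon$. Solve the $D$-stage game by backward induction over its $O(4^D)$ histories, and defect afterwards.

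(c) A strategy is a best response exactly when, for every $D$, its $D$-stage utility is within $5\gamma^D/(1-\gamma)$ of the $D$-stage optimum. Each of these conditions can be decided from finitely many bits.

(d) A stage at which the two automata disagree reveals the active one. Only finitely many continuation problems can follow such a stage. Fix an optimal strategy for each of them and for the initial problem.

Up to and including the next disagreement, each such strategy plays a fixed word. If the word is infinite, it is an optimal infinite path in the finite graph of agreeing state pairs, so it may be taken to be eventually periodic. Joining these finitely many plans gives a regular strategy. It is optimal because each plan is optimal and payoffs are discounted. □

## 4. Computing with the Agent's Beliefs

Fix $\gamma\in[2/3,1)$ and $0<\rho<1$. We shall store integers in the agent's belief and let its actions operate on them. There are three obstacles:

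1. Actions in the IPD are not free, so their immediate effect on the utility must be cancelled exactly.
2. The automata do not know what the agent has observed, so they cannot tell when an observation has destroyed the stored data.
3. A redraw is independent of the past, so the data must be carried by the times at which models are refuted.

### 4.1. Programs

A program works on three integer registers $X,Y,Z$, initially zero. It has eight commands.

| Command | Effect | Score |
|---|---|---|
| append $a$ to $X$, for $a\in\{1,2\}$ | $X\leftarrow3X+a$ | 0 |
| append $a$ to $Z$, for $a\in\{1,2\}$ | $Z\leftarrow3Z+a$ | 0 |
| shift | $(X,Y,Z)\leftarrow(0,Z,0)$ | 0 |
| test | none | $-(X-Y)^2$ |
| reward | none | 1 |
| skip | none | 0 |

Different words over $\{1,2\}$ give different integers, so a test compares two words. It *fails* if they differ.

*Definition 3.* A *program* $\tau$ is a Moore machine that reads $c$ and $d$ and outputs commands. On a *stream* $w=w_0w_1\ldots$ it executes $\sigma_i=\tau(w_0\ldots w_{i-1})$ at step $i\ge1$, with score $g_i$. For $0<\lambda<1/10$, the value of the stream is
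$$G(w)=\sum_{i\ge1}\lambda^ig_i .$$

The series converges because $|g_i|\le9^i$.

Let $x_i\in\mathbb Q^{10}$ list the monomials of degree at most two in $X,Y,Z$ after step $i$. The register updates are affine. Hence every command $\sigma$ has an integer matrix $A_\sigma$ and an integer row vector $f_\sigma$ such that
$$x_i=A_{\sigma_i}x_{i-1},\qquad g_i=f_{\sigma_i}x_{i-1}. \tag{2}$$

### 4.2. The controller

Let $\nu$ be the numerator of $\gamma$ in lowest terms, and put
$$m=14,\qquad P=3(m+2)=48,\qquad \delta=(1-\gamma)(\gamma q)^{2P},\qquad \eta=\frac{(1-\gamma)\delta}{16}.$$
Note that $\delta<1/10$. Let $N\ge1/\eta$ be an integer such that $N\delta$ is an integer, and let $N'=N\nu^P$. Subsection 4.6 will require $N$ to be large.

All automata in the support contain the same *controller*. At each stage it names a *nominal* action for the opponent and permits one or both actions to the agent.

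It also stores a *promise* $p$, initially 0. This is the amount by which the agent's future utility is meant to exceed that of permanent mutual cooperation. After a permitted action with nominal payoff $u$, the promise becomes
$$p\leftarrow\frac{p-(u-3)}{\gamma}. \tag{3}$$

Time is divided into *periods* of $P$ stages, numbered from 0. Each period consists of $m+2$ triples of stages. The first stage of every triple has nominal action $c$, and is used as follows:

- In the first triple, both actions are permitted. The action taken in period $i$ is passed to the program as $w_i$.
- In the second triple, both actions are permitted, and $d$ means that the agent *quits*.
- In the other $m$ triples, only $c$ is permitted. These stages are the *probes*. Probe $j$ occurs at offset $t_j=3(j+1)$ in the period.

At the other two stages of a triple, the controller prescribes the joint action for which $u-3\in\{-3,-2,0,2\}$ is nearest to $p$. Ties are broken in a fixed way.

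At the end of period $i-1$, the promise is rounded down to a multiple of $1/N$. By Equation 3, the amount removed, $r_i$, is one of the numbers $0,1/N',\ldots,(\nu^P-1)/N'$. The *label* of period $i\ge1$ consists of $\sigma_i$, $r_i$, and a flag that tells whether $i=1$. There are $J=16\nu^P$ possible labels.

Two events end this routine. An action that is not permitted is a *violation*, after which all automata defect forever. If the agent quits, then at the end of that triple a *fee* $\delta$ is subtracted from $p$, and a *settlement* begins. The settlement is described below.

### 4.3. The set of support

The *quiet model* has weight $1-\eta$ and plays the nominal action. The remaining weight belongs to *sentinels*.

For each label $h$ and each permutation $\phi$ of $\{1,\ldots,m\}$, there is a class of $m^2$ sentinels of equal weight. The class has total weight $\eta\theta_{h,\phi}/J$. The numbers $\theta_{h,\phi}\ge0$ satisfy $\sum_\phi\theta_{h,\phi}=1$ and will be chosen in Subsection 4.6.

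The sentinels of a class occupy the slots $(a,b)\in\{1,\ldots,m\}^2$, one in each slot. *Group $j$* consists of the sentinels, from all classes, whose first coordinate is $j$. Every group therefore has weight $\eta/m$. A sentinel in group $j$ defects at probe $j$ and otherwise plays the nominal action. A defection observed at a probe is an *alarm*.

When a period with label $h$ begins, the sentinels of each class $(h,\phi)$ move from $(a,b)$ to $(\phi(a),b)$. All other sentinels move from $(a,b)$ to $(b,a)$.

For the settlement, we split every model into $\nu$ copies. Of these, $\nu-1$ are *light* and have relative weight $1/(4N')$ each. The copies of a model behave alike before the settlement, so until then we treat them as one model.

During the settlement, all automata ignore the agent. At each stage they use a number $j\in\{0,\ldots,\nu-1\}$:

- If $p\ge0$, all copies cooperate except $j$ light copies of each model. Put $u=5-j/N'$.
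- If $p<0$, all copies defect except $j$ light copies of each model. Put $u=1+j/N'$.

The number $j$ is chosen so that $N'(p-u+3)$ is divisible by $\nu$. The promise is then updated by Equation 3.

The support has
$$k=\nu\,(1+J\,m!\,m^2)$$
automata, a number that depends only on $\gamma$. We take $M_1$ to be a copy of the quiet model.

**Lemma 1.** *For fixed $\gamma,\rho,N$, each automaton has $O(|\tau|)$ states. After any history that precedes a violation or the settlement, the expected utility of a continuation equals $3/(1-\gamma)+p$ minus its expected discounted cost. The costs are:*

- *$r_i$ for a rounding, and $\delta$ for the fee;*
- *3 for an alarm at a probe where the agent cooperates;*
- *at least $2/5$ for a violation;*
- *at least 1 for each cooperation during the settlement.*

*Proof.* Suppose that $|p|\le8/5$ at the start of a triple. Since $1/\gamma\le3/2$, the promise after its three stages lies, respectively, in
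$$[-27/5,\,12/5],\qquad[-18/5,\,3/2],\qquad[-3/2,\,3/2].$$
A rounding or the fee subtracts less than $1/10$, so the assumption persists.

During the settlement, $|p|\le4$ implies $|p-u+3|\le5/2$, and hence $|p|\le4$ again. The promise is always a multiple of $1/N'$. It therefore takes finitely many values, which gives the bound on the number of states.

By Equation 3, the discounted sum of the nominal quantities $u-3$ telescopes to $p$, less the discounted roundings and fee. An alarm replaces the nominal payoff 3 by 0.

At every stage, the copy number of the active automaton is independent of all observations made before the settlement. Given such observations, the expected payoff of $d$ at a settlement stage is exactly the number $u$ defined above. Playing $c$ there loses at least 1 and changes nothing else.

It remains to bound the cost of a violation. Measured relative to $3/(1-\gamma)$, the later stages contribute at most $-2\gamma/(1-\gamma)\le-4$. If the nominal action is $c$, the continuation is thus worth at most $-2$, while $p\ge-8/5$. If it is $d$, the continuation is worth at most $-6$, while $p\ge-27/5$. In both cases the shortfall is at least $2/5$. □

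### 4.4. The behavior of a best response

An alarm destroys the stored data. We have arranged the costs so that the agent itself then ends the computation.

*Definition 4.* The *standard strategy* $s_w$ never commits a violation and plays $w_i$ at the start of period $i$. It quits in the period that follows its first alarm, and only then. It defects during the settlement.

**Lemma 2.** *Let $s$ be a best response, or a best strategy among those with a prescribed first action. Let $w$ list its actions at stages $0,P,2P,\ldots$ when it plays against $M_1$ alone. Then $U(s)=U(s_w)$.*

*Proof.* Consider, for each model, the ratio of its belief to its prior weight. A stage without an alarm does not delete the quiet model, and Equation 1 applies the same increasing map to all ratios. So, between alarms, a sentinel's ratio never overtakes that of the quiet model. We examine three kinds of histories reached by $s$.

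*No alarm has occurred.* The belief in the sentinels is at most $\eta$. The predicted probability of a sentinel at any later stage is then also at most $\eta$. Obeying the controller and never quitting costs at most
$$\frac{3\eta+1/N}{1-\gamma}\le\frac\delta4 .$$
Quitting costs at least $\gamma^3\delta\ge8\delta/27$, and a violation costs at least $2/5$. Hence $s$ does neither.

*The first alarm has occurred, and the next decision to quit has not been reached.* Let the latest alarm be at probe $j$. It set the ratios of the quiet model and of all groups other than $j$ to zero. Each group still to be probed in that period therefore has belief at most $\eta/(m(1-\eta))\le\eta$, and the same bound holds for its predicted probability. Obeying and quitting at the next opportunity costs at most $\delta/4+\delta<2/5$. Hence $s$ commits no violation.

*That decision has been reached.* Given the history up to the latest alarm, the probability of no redraw since that alarm is at least $q^P$. This event implies the observations made since then, so its conditional probability is still at least $q^P$.

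If the agent does not quit, then with probability at least $q^{2P}$ the same sentinel remains active until its next probe. By then there is an alarm or a violation. The expected cost is at least $\frac25\gamma^Pq^{2P}>\delta$. Quitting costs at most $\delta$, so $s$ quits. It then finishes the triple and defects, since anything else adds a cost.

None of these comparisons changes the first action. Thus $s$ agrees with $s_w$ almost surely, except perhaps at the first stage of the period in which it quits and in the forced moves that follow. By Lemma 1, that choice does not affect the utility. □

### 4.5. Belief revision over one period

Let the agent play $s_w$. For each model of positive weight, consider the probability that it is active and that no alarm has yet occurred, divided by its prior weight. We summarize these numbers in a vector $y\in\mathbb Q^{m+1}$. The coordinate $y_0$ belongs to the quiet model, and $y_j$ is the weighted average over group $j$.

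The probability that no alarm has occurred is
$$\mu(y)=(1-\eta)y_0+\frac\eta m\sum_{j=1}^my_j .$$

Passing to the next stage applies the invertible map $Sy=qy+\rho\mu(y)\mathbf 1$. Its powers are $S^ty=q^ty+(1-q^t)\mu(y)\mathbf 1$. Probe $j$ applies the map $E_j$ that sets coordinate $j$ to zero. A whole period therefore applies
$$K=S^3E_m\cdots S^3E_2\,S^3E_1\,S^6 .$$

Let $\mathcal B$ be the space of vectors with $y_1=\cdots=y_m$. Let $\mathcal D$ be the space of vectors with $y_0=0$ and $\sum_jy_j=0$. Then $\mathbb Q^{m+1}=\mathcal B\oplus\mathcal D$. The projection $\Pi$ onto $\mathcal B$ along $\mathcal D$ averages the last $m$ coordinates.

Every sentinel is refuted once in each period without alarms. Nevertheless, the differences between the groups at the end of the period retain almost all of the initial vector. This is the step that fails for $\rho=0$ and for $\rho=1$.

**Lemma 3.** *The space $\mathcal N=\{y:Ky\in\mathcal B\}$ has dimension at most 2, and $\mathcal N\cap\mathcal B=\{0\}$.*

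*Proof.* Let $y\in\mathcal N$ and $v=S^6y$. Let $\mu_j$ be the value of $\mu$ just after $E_j$ is applied.

Just after $E_{j+1}$, coordinates $j$ and $j+1$ equal $(1-q^3)\mu_j$ and 0. From then on, their difference is only multiplied by powers of $q$. Since $0<q<1$ and $Ky\in\mathcal B$, we get $\mu_1=\cdots=\mu_{m-1}=0$.

Between the probes, $S$ therefore acts as multiplication by $q$. For $2\le j\le m-1$ this gives $\mu_{j-1}-\mu_j=(\eta/m)q^{3(j-1)}v_j$. Together with $\mu_1=0$, we obtain
$$v_2=\cdots=v_{m-1}=0,\qquad(1-\eta)v_0+\frac\eta m v_m=0 .$$
These are $m-1$ independent equations, and $S$ is invertible. Hence $\dim\mathcal N\le2$.

If also $y\in\mathcal B$, then $v\in\mathcal B$, and the equations force $v=0$. □

We next express the costs in terms of $y$. For a period that starts with vector $y$, the expected cost of its alarms and of the resulting fee is
$$L(y)=\frac{3\eta}m\sum_{j=1}^m\gamma^{t_j}(S^{t_j}y)_j+\gamma^{P+6}\delta\,\bigl(\mu(y)-\mu(Ky)\bigr).$$

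The map $\Pi K$ does not increase the maximum norm. Hence $\Lambda=L\,(I-\gamma^P\Pi K)^{-1}$ is a well-defined rational linear functional, and
$$\Lambda(y)=L(y)+\gamma^P\Lambda(\Pi Ky). \tag{4}$$
It is the total cost of alarms and fee that a standard strategy would pay if all sentinels always moved from $(a,b)$ to $(b,a)$.

**Lemma 4.** *$\Lambda$ does not vanish on $\mathcal D$.*

*Proof.* Let $e_j$ be the $j$th unit vector. The vector $(m/\eta)e_j$ describes a start at which a sentinel of group $j$ is active.

With probability $q^{t_j}$, this sentinel raises an alarm before the first redraw. It cannot raise a second one, because the agent quits. At any stage, the probability that a redraw has occurred and a sentinel is active is at most $\eta$. The fee is paid at most once. Therefore
$$0\le\Lambda\bigl((m/\eta)e_j\bigr)-3(\gamma q)^{t_j}\le\frac{3\eta}{1-\gamma}+\delta<2\delta .$$
On the other hand,
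$$3(\gamma q)^{t_1}-3(\gamma q)^{t_2}\ge3(1-\gamma)(\gamma q)^6>2\delta .$$
So $\Lambda(e_1-e_2)\ne0$. □

### 4.6. Choosing the weights

The space $\mathcal D$ has dimension 13. By Lemma 3, it meets $\mathcal B+\mathcal N$ in a space of dimension at most 2. By Lemma 4, some vector of $\mathcal D$ lies outside both $\mathcal B+\mathcal N$ and $\ker\Lambda$. Extend it to a basis of an 11-dimensional space $\mathcal V\subseteq\mathcal D$ with $\mathcal V\cap(\mathcal B+\mathcal N)=\{0\}$.

Since $\Lambda$ does not vanish on $\mathcal V$, there is an isomorphism $\iota:\mathbb Q\times\mathbb Q^{10}\to\mathcal V$ with
$$\Lambda(\iota(z,x))=z .$$
The coordinate $z$ will control the agent's cost, and $x$ will hold the registers. For $y=b+\iota(z,x)$ with $b\in\mathcal B$, write $x(y)=x$.

We have $(\mathcal B\oplus\mathcal V)\cap\mathcal N=\{0\}$. Thus $K$ is injective on $\mathcal B\oplus\mathcal V$, and the image meets $\mathcal B$ only in 0. There is therefore a linear map $R:\mathbb Q^{m+1}\to\mathcal B\oplus\mathcal V$ with
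$$R\mathcal B=\{0\},\qquad RKy=y\quad\text{for }y\in\mathcal B\oplus\mathcal V. \tag{5}$$
None of these objects depends on $N$, on the weights $\theta$, or on the program.

Let $0<\kappa<1/10$ be rational. For a label $h$ with command $\sigma$ and rounding $r$, define $F_h:\mathcal B\oplus\mathcal V\to\mathcal V$ by
$$F_hy=\iota\bigl(-r\mu(y)-\kappa f_\sigma\xi(y),\ \kappa A_\sigma\xi(y)\bigr). \tag{6}$$
Here $\xi(y)=\mu(y)x_0$ if the flag of $h$ marks period 1, and $\xi(y)=x(y)$ otherwise.

The matrix $F_hR$ annihilates $\mathcal B$ and has its image in $\mathcal D$. So its row 0 and column 0 vanish, and the remaining $m\times m$ block has zero row and column sums. Since $r<1/N$, we can take $N$ so large and $\kappa$ so small that all entries of every $JF_hR$ are at most $1/m$ in absolute value.

The $m\times m$ block of $\Pi+JF_hR$ is then doubly stochastic. By Birkhoff's theorem, it is a rational convex combination of permutation matrices. Let $\theta_{h,\phi}$ be the coefficient of the matrix that sends each $e_a$ to $e_{\phi(a)}$. This completes the construction.

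**Theorem 1.** *For every rational $\gamma\in[2/3,1)$ there is a number $k$ with the following property. For every rational $0<\rho<1$, there are rationals $U_0$ and $0<\lambda<1/10$, and a polynomial-time procedure that turns a program $\tau$ into a $\rho$-mixture of $k$ automata with $O(|\tau|)$ states each, such that*
$$U(s_w)=U_0+G(w)\quad\text{for every stream }w .$$
*The stream of every best response maximizes $G$, and $s_w$ is a best response whenever $w$ maximizes $G$. The best utility available with first action $a$ is $U_0+\max\{G(w):w_0=a\}$.*

*Proof.* Let $y^{(i)}$ be the vector at the start of period $i$, after the sentinels have moved. Thus $y^{(0)}=\mathbf 1\in\mathcal B$.

At the end of period $i-1$, all sentinels of a group have the same individual value. They were set to zero together and have received the same increments since. These values are the coordinates of $Ky^{(i-1)}$.

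Let $h_i$ be the label of period $i$. The classes $(h_i,\phi)$ hold a fraction $1/J$ of every group, and together they apply $\Pi+JF_{h_i}R$. Every other class applies $\Pi$. Therefore
$$y^{(i)}=(\Pi+F_{h_i}R)Ky^{(i-1)} .$$
By Equation 5 and induction, $y^{(i)}\in\mathcal B\oplus\mathcal V$ and
$$y^{(i)}=\Pi Ky^{(i-1)}+F_{h_i}y^{(i-1)} . \tag{7}$$
Equations 2 and 6 now give, for $i\ge1$,
$$x(y^{(i)})=\kappa^ix_i,\qquad\Lambda(F_{h_i}y^{(i-1)})=-r_i\,\mu(y^{(i-1)})-\kappa^ig_i . \tag{8}$$

The rounding $r_i$ takes place exactly when no alarm precedes period $i-1$. The expected cost of $s_w$ is therefore
$$\sum_{i\ge0}\gamma^{iP}L(y^{(i)})+\sum_{i\ge1}\gamma^{iP}r_i\,\mu(y^{(i-1)}) .$$
By Equations 4 and 7,
$$L(y^{(i)})=\Lambda(y^{(i)})-\gamma^P\Lambda(y^{(i+1)})+\gamma^P\Lambda(F_{h_{i+1}}y^{(i)}) .$$
The vectors $y^{(i)}$ are bounded, so the first sum telescopes to
$$\Lambda(\mathbf 1)+\sum_{i\ge1}\gamma^{iP}\Lambda(F_{h_i}y^{(i-1)}).$$
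By Equation 8, the roundings cancel, and the cost equals
$$\Lambda(\mathbf 1)-\sum_{i\ge1}(\kappa\gamma^P)^ig_i .$$
Lemma 1 gives the stated formula, with $U_0=3/(1-\gamma)-\Lambda(\mathbf 1)$ and $\lambda=\kappa\gamma^P$. The claims about optimal strategies follow from Lemma 2.

Each automaton is obtained by combining $\tau$ with a fixed finite machine, which takes polynomial time. □

## 5. The Limits of Best-response Procedures

Throughout this section, $\gamma\in[2/3,1)$ and $0<\rho<1$ are fixed rationals, and $k=k(\gamma)$ is given by Theorem 1.

### 5.1. Programs that check a computation

No score exceeds 1. Hence, if a test fails at step $i$, the steps from $i$ onward contribute at most
$$-\lambda^i+\frac{\lambda^{i+1}}{1-\lambda}<0 . \tag{9}$$

Let $T$ be a Turing machine with a one-way infinite tape, initially blank. In every non-halting situation it has two transitions, marked $c$ and $d$, which may coincide.

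Write a configuration after $\ell$ moves as a word $C_\ell$ of length $\ell+1$. Given the choice of transition, each symbol of the next configuration depends on three adjacent symbols. A finite automaton can therefore produce the next configuration while reading the current one.

We encode the symbols by words of fixed length, over $\{1,2\}$ in the registers and over $\{c,d\}$ in the stream. At least one stream codeword is left unused, and unused codewords serve as end markers. The program $\tau_T$ works in rounds $\ell=0,1,\ldots$:

1. Read one bit, the choice of transition. In round 0, also append $C_0$ to $Z$. Then shift.
2. Read a word $C$ up to an end marker. Append $C$ to $X$ and its successor to $Z$. On malformed words, the successor is defined arbitrarily.
3. Test. If $C$ contains a halting state, skip forever. Otherwise issue a reward and begin the next round.

Bits that arrive while the program is busy are ignored. By padding with skips, we make the duration of a round depend only on $|C|$ and on whether $\ell=0$.

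**Lemma 5.** *Let $H\le\infty$ be the greatest length of a run of $T$. The maximizers of $G$ for $\tau_T$ are exactly the streams that fail no test and earn $H$ rewards.*

*Proof.* The greatest length is attained, by König's lemma. As long as the tests succeed, the word read in round $\ell$ is the configuration $C_\ell$ of the run determined by the choice bits. Its length is $\ell+1$, so the reward of that round comes at a step $i_\ell$ that does not depend on the run.

Copying a longest run gives the value $\sum_{\ell<H}\lambda^{i_\ell}$. A stream with no failed test and fewer rewards gets less. So does a stream with a failed test, by Equation 9 applied to its first failure. □

### 5.2. An opponent with no computable best response

Proposition 1(c) is an upper bound on how complicated the set of best responses can be. The next theorem shows that it is attained.

We use the fact that there are disjoint recursively enumerable sets $W_c$ and $W_d$ such that no decidable set contains $W_c$ and avoids $W_d$ (Kleene, 1950).

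**Theorem 2.** *For every nonempty effectively closed set $\mathcal C$, there is a $\rho$-mixture of $k$ automata such that every best response computes a member of $\mathcal C$, and every member of $\mathcal C$ computes a best response.*

*In particular, against some $\rho$-mixture of $k$ automata, no strategy implemented by a deterministic or probabilistic Turing machine attains the optimal utility.*

*Proof.* Let $T$ guess bits one at a time and halt when the guessed word leaves the tree that defines $\mathcal C$. Its infinite runs are those that guess a member of $\mathcal C$. Apply Theorem 1 to $\tau_T$.

Given a best response, we obtain its stream by playing it against $M_1$. By Lemma 5, the stream describes an infinite run, from which we read a member of $\mathcal C$. Conversely, a member of $\mathcal C$ computes an infinite run, hence a maximizer $w$, hence the best response $s_w$.

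Now take for $\mathcal C$ the characteristic sequences of the sets that contain $W_c$ and avoid $W_d$. This set is nonempty and effectively closed, and it has no computable member. So no best response is computable.

Suppose that a probabilistic machine, which almost surely returns a move at every stage, attains the optimal utility. Then almost every sequence of coin tosses turns it into a best response. Given $e$, simulate it against $M_1$ on all finite coin sequences in parallel, until one of the streams reveals the $e$th guessed bit.

This search ends. The finite coin sequence that it finds has positive probability, so it extends to one that gives a best response. The bit found is therefore 1 if $e\in W_c$ and 0 if $e\in W_d$. This defines a decidable separating set, a contradiction. □

### 5.3. Finding and verifying a best response

**Theorem 3.** *For $\rho$-mixtures of $k$ automata:*

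(a) *No algorithm returns, for every mixture, the first action of some best response.*

(b) *It is undecidable whether a given regular strategy is a best response.*

(c) *Among the mixtures that have a regular best response, the size of the smallest one is not bounded by any computable function of $n$.*

*Proof.* (a) Given $e$, let $T$ branch at its first move. After $c$, it halts exactly if $e\in W_d$. After $d$, it halts exactly if $e\in W_c$. At least one run is infinite, and the first choice bit is the agent's first action.

By Lemma 5, every best response opens with $c$ if $e\in W_c$, and with $d$ if $e\in W_d$. The algorithm would separate the two sets.

(b) Let $T$ be deterministic, and modify $\tau_T$ in two ways. If $w_0=d$, the program skips forever. Otherwise it issues a single reward, after testing a halting configuration.

By Equation 9, $\max G>0$ exactly when $T$ halts. The stream $w=ddd\ldots$ has value 0, and $s_w$ is regular. It is a best response exactly when $T$ does not halt.

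(c) Let $T$ be deterministic and halt after $H$ moves. Then $\tau_T$ has an eventually constant maximizer $w$. The strategy $s_w$ is regular, since it needs only a finite prefix of $w$, the controller, and a flag for the alarm.

Let any regular best response, with $n'$ states, play against $M_1$. By Lemma 5, it supplies words of different lengths in rounds $0,\ldots,H-1$. The pair of automaton states determines all future play, so the pairs at the starts of these rounds are distinct. Hence $H\le nn'$. A computable bound on $n'$ would bound $H$ and solve the halting problem. □

### 5.4. The cost of approximation

When $\rho\in\{0,1\}$ and $k$ is fixed, Proposition 1(a) removes the dependence on $\epsilon$ altogether. For the other values of $\rho$, the polynomial dependence in the lookahead bound is necessary, under the following standard assumption.

The *Exponential Time Hypothesis* (ETH) states that, for some $\alpha>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\alpha v})$ (Impagliazzo and Paturi, 2001).

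**Theorem 4.** *Under ETH, no algorithm returns the first action of an $\epsilon$-best response to every $\rho$-mixture of $k$ automata in time $n^{O(1)}(1/\epsilon)^{o(1)}$.*

*Proof.* Fix an integer $B$. Given a formula, divide its $v$ variables into $B$ blocks of size at most $\lceil v/B\rceil$.

If $w_0=c$, the program makes one pass for each of the $B^3$ triples of blocks. In a pass it shifts, and then reads a complete assignment and appends it to both $X$ and $Z$. It then tests, except in the first pass. The tests thus compare consecutive assignments.

During a pass, the program also keeps the three blocks in its state and checks the clauses that lie within them. If all clause checks succeed, it issues a single reward after the last pass, at a fixed step $i^*=O(B^3v)$. If $w_0=d$, it only issues a reward at step $i^*+1$.

The program has $2^{3v/B}v^{O(1)}$ states. The best value with $w_0=c$ is $\lambda^{i^*}$ if the formula is satisfiable. Otherwise it is at most 0, by Equation 9. The value with $w_0=d$ is $\lambda^{i^*+1}$.

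Put $\epsilon=\lambda^{i^*+1}/2$. By Theorem 1, an $\epsilon$-best response opens with $c$ exactly when the formula is satisfiable. The assumed algorithm would solve 3-SAT in time $2^{Cv/B+o(v)}$, where $C$ does not depend on $B$. For large $B$, this contradicts ETH. □

## 6. Conclusions

The two usual interpretations of a mixed model are tractable for a fixed support because the agent can hold only finitely many beliefs. With occasional redraws, the belief records the times of past refutations, and this record can serve as the memory of an arbitrary computation.

For the discount factors and support sizes of Theorem 1, the guarantee given by lookahead is therefore of the right kind. It cannot be made exact. Under ETH, its dependence on $1/\epsilon$ cannot be made subpolynomial while the time remains polynomial in $n$.

Several ingredients of the construction have a history. Embedding arbitrary matrices as perturbations of a uniform stochastic matrix is due to Turakainen (1969). Comparing two words through a squared difference is standard in undecidability proofs for probabilistic automata, such as that of Blondel and Canterini (2003) in fixed dimension. The promise follows the use of continuation payoffs by Abreu *et al.* (1990). Effectively closed sets of separating sequences are studied by Jockusch and Soare (1972). Zhu and Lin (2025) examine the difficulty of responding to a different kind of mixture, made of possibly randomized constant-memory strategies in stochastic games.

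To our knowledge, two steps are new. Lemma 3 and Subsection 4.6 implement arbitrary matrices when the hidden process is an uncontrolled redraw and the observations are noiseless bits. Lemma 2 makes the agent abandon every history on which that implementation breaks down, although the automata cannot observe such histories.

These are worst-case results. The weights are tuned to the exact values of $\gamma$ and $\rho$, the utility differences are minute, and $k(\gamma)$ is very large. Two automata always admit a regular best response, and the smallest support for which computability fails remains open. For $\gamma\le1/5$, permanent defection is always a best response, because a first cooperation loses at least 1 and can gain at most $4\gamma/(1-\gamma)$. The range $1/5<\gamma<2/3$ is not settled here.
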